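# The complexity of global social optimization in strongly monotone network games

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-level regulator chooses interventions, the low-level players respond with a Nash equilibrium, and the regulator seeks to minimize the sum of their costs. This bilevel problem is nonconvex and nonsmooth, and general-purpose methods only reach stationary points. This paper studies the cost of reaching the *global* optimum when $N$ individually regulated players interact over a network of bounded degree. The game is strongly monotone with condition number $\kappa$, the local variables have fixed dimension and bounded range, the local costs are Lipschitz, and an error of $\epsilon$ per player is allowed.

Consider any subgraph-closed class of networks with separator exponent $\beta$, and let $p=\beta/(1-\beta)$. For every $p'>p$, the problem is solved in time $\exp(O((\kappa/\epsilon^2)^{p'}))N^{O(1)}$, without convexity or differentiability of the social cost. Under a nonuniform exponential time hypothesis, the exponent of $\kappa$ is optimal for every class: each exponent below $p$ fails for some fixed accuracy and local dimension, even with convex quadratic costs. For purely local interactions on planar networks and lattices, the time improves to $\exp(\tilde O((\kappa/\epsilon)^{p}))N^{O(1)}$, with $\sqrt\kappa$ replacing $\kappa$ in potential games. These exponents are optimal under the same hypothesis.

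## 1. Introduction

Prices, rebates and tolls allow a regulator to move the Nash equilibrium (NE) of a game towards an outcome of lower total cost. Du, Meng and Hu [1] formulated this task as a bilevel problem over a strongly monotone game. They showed that strategy constraints make the regulator's objective nonconvex and nonsmooth, and they designed a zeroth-order method for finding an approximate stationary point. Stationarity is also the guarantee in related work on equilibrium-constrained and bilevel programs [2–4]. A stationary intervention, however, may waste a constant amount per player (Example 1).

Global guarantees are known under additional structure. Galeotti, Golub and Goyal [5] solve the targeting problem when the equilibrium is linear in the intervention. Liu et al. [6] impose convexity on the regulator's reduced objective. The social-gradient method [7] uses an unrestricted price for every coordinate and a strongly convex social cost with an interior minimizer. The polling method [8] computes non-discriminatory prices in a multi-activity network model. These results do not cover nonlinear games with binding strategy constraints and many restricted instruments. In that setting, a grid search over interventions takes time exponential in $N$.

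The closest techniques come from graph algorithms. Dynamic programming handles graphical games on trees [9] and continuous problems of bounded treewidth [10]. Separators and shifting give approximation schemes for problems with local objectives [11–13]. Marx proved the optimality of several planar schemes [14] and used flows to embed hard instances in graphs of large treewidth [15]. The social cost at equilibrium is not a local objective, because one intervention can move every player. The question is how this propagation combines with the geometry of the network.

The main contributions are as follows. All of them concern Assumptions 1–3 below and an additive error $\epsilon N$.

- **i)** A global approximation scheme is given for every subgraph-closed class of bounded-degree networks with $\beta<1$ (Theorem 1). It allows nonconvex and nonsmooth social costs, discrete instruments, a budget, and coupling through the population average.
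- **ii)** Under Hypothesis 1, the exponent $\beta/(1-\beta)$ of $\kappa$ in this scheme is optimal for *every* such class. Moreover, a scheme with running time $\exp(\mathrm{poly}(\kappa/\epsilon))N^{O(1)}$ exists for all local dimensions if and only if $\beta<1$ (Theorem 3 and Corollary 1).
- **iii)** For local games on planar networks and lattices, the exponents of both $\kappa$ and $1/\epsilon$ are determined under the same hypothesis. A potential function halves the exponent of $\kappa$ (Theorems 2 and 3).

Section 2 states the problem and the tools used. Section 3 presents the algorithm and the complexity bounds. Section 4 gives an application, and Section 5 concludes. Proofs are in the appendices.

*Notations:* $[N]=\{1,\dots,N\}$, $\|\cdot\|$ is the Euclidean norm, and $\Pi_Y$ is the projection onto $Y$. For a block vector $x$, $\|x\|_1=\sum_i\|x_i\|$. Write $[a]_+=\max\{a,0\}$, and let $[a]_\eta$ be $a$ with each coordinate rounded down to a multiple of $\eta$. For a node set $S$, $S^R$ is the set of nodes within graph distance $R$ of $S$. The letter $C$ denotes constants depending only on the degree bound $\Delta$ and the local dimension $q$. Constants in $O(\cdot)$ may also depend on the network class and on fixed exponents, and $\tilde O$ hides powers of $\log(2\kappa/\epsilon)$.

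## 2. Problem formulation and preliminaries

### 2.1. Problem formulation

**Low-level game.** The players are the nodes of an undirected interaction network $\mathcal G$ on $[N]$ with maximum degree at most $\Delta$, where $\Delta\ge1$. Let $\mathcal N_i$ consist of $i$ and its neighbors. Given an intervention $\theta$, player $i$ minimizes $f_i(x_i,x_{-i},\theta)$ over $x_i\in X_i$. The NE is denoted by $x(\theta)$, and the population average by $\sigma(x)=\frac1N\sum_jx_j$.

**High-level optimization.** The intervention $\theta=(\theta_0,\theta_1,\dots,\theta_N)$ consists of a common instrument and one instrument per player. With $f=\sum_if_i$, the regulator's problem is

$$
F^*=\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=f(x(\theta),\theta), \tag{1}
$$

where $\Theta=\{\theta\in\prod_{i=0}^N\Theta_i:\sum_{i=0}^N\pi_i(\theta_i)\le\bar\pi\}$ and $\pi_i$ is the expenditure on instrument $i$. For $\epsilon\in(0,1)$, an intervention $\theta\in\Theta$ is called **$\epsilon$-optimal** if $F(\theta)\le F^*+\epsilon N$.

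**Example 1.** Let $X_i=\Theta_i=[0,1]$ and $f_i=\frac12x_i^2-(2\theta_i-1)x_i+\frac14\theta_i$, with no budget or common instrument. Then $x_i(\theta)=[2\theta_i-1]_+$ and
$$F(\theta)=\sum_i\big(\tfrac14\theta_i-\tfrac12[2\theta_i-1]_+^2\big).$$
All $2^N$ vertices of $\Theta$ are strict local minimizers, and $F(0)-F^*=N/4$.

**Assumption 1.** Each $X_i\subseteq[0,1]^q$ is nonempty, compact and convex. Each $\Theta_i\subseteq[0,1]^q$ is compact, each $\pi_i$ is continuous, and $\Theta\neq\emptyset$.

**Assumption 2.** Each $f_i$ is continuously differentiable in $x_i$, and
$$
f_i(x,\theta)=\phi_i(x_{\mathcal N_i},\sigma(x),\theta_0,\theta_i),\qquad
G_i(x,\theta):=\nabla_{x_i}f_i(x,\theta)=\Gamma_i(x_{\mathcal N_i},\sigma(x),\theta_0,\theta_i).
$$
The function $\phi_i$ is $1$-Lipschitz on the unit cube of its arguments, and $\Gamma_i$ is $l$-Lipschitz.

**Assumption 3.** For each $\theta\in\Theta$, the pseudo-gradient $G=(G_i)_{i\in[N]}$ is $\mu$-strongly monotone in $x\in\mathbb R^{Nq}$, where $0<\mu\le l$.

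Under these assumptions, $x(\theta)$ exists, is unique and is continuous in $\theta$. It is characterized by [16]

$$
G_i(x(\theta),\theta)^\top(y-x_i(\theta))\ge0\qquad\text{for all }y\in X_i,\ i\in[N]. \tag{2}
$$

Put $\kappa=l/\mu$. The game is **local** if no $\phi_i$ or $\Gamma_i$ depends on $\sigma$. It is a **potential game** if $G(\cdot,\theta)$ is a gradient for every $\theta$. Set
$$
\varrho=\kappa\ \text{ for general games},\qquad \varrho=\sqrt\kappa\ \text{ for potential games}.
$$

**Remark 1.** An arithmetic operation or an evaluation of $\phi_i$, $\Gamma_i$, $\pi_i$ or $\Pi_{X_i}$ counts as one step. For each $\eta\in(0,\frac12]$, the regulator is assumed able to list a set $\hat\Theta_i\subseteq\Theta_i$ of at most $(C/\eta)^q$ points, such that every point of $\Theta_i$ is within $\eta$ of a listed point of no greater expenditure. Such a set always exists: take a cheapest point in each cell of a grid. For rational quadratic games on cubes without a budget, the algorithm below uses only rational arithmetic, and its time bounds also hold on a Turing machine.

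### 2.2. Separators

A tree decomposition of a graph is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. Its width is the largest bag size minus one. The treewidth $\mathrm{tw}$ is the least possible width.

Throughout, $\mathcal H$ is a class of graphs of maximum degree at most $\Delta$ that is closed under taking subgraphs. Its **separator exponent** $\beta\in[0,1]$ and the number $p\in[0,\infty]$ are defined by
$$
\beta=\inf\{b>0:\ \mathrm{tw}(H)=O(|H|^b)\text{ on }\mathcal H\},\qquad p=\frac{\beta}{1-\beta}.
$$
Forests have $p=0$. Planar graphs with $\Delta\ge4$ have $p=1$, and classes excluding a fixed minor have $p\le1$ [17]. Subgraphs of $\mathbb Z^D$ have $p=D-1$ [18]. A class containing an expander family has $p=\infty$.

The following published results are used.

- **(R1)** A tree decomposition of a $\nu$-node graph $H$ of width $O((\mathrm{tw}(H)+1)\log\nu)$ can be computed in polynomial time. In any tree decomposition, deleting a suitable bag leaves components with at most $\nu/2$ nodes [19].
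- **(R2)** Any $L$ consecutive breadth-first layers of a planar graph induce a graph with a tree decomposition of width $O(L)$, computable in polynomial time [12, 20].
- **(R3)** Let $h(H)$ be the minimum, over node sets $A$ with $0<|A|\le\nu/2$, of the number of edges leaving $A$ divided by $|A|$. If $h(H)>0$, one unit of flow can be routed between all pairs of nodes simultaneously, with load $O(\nu\log\nu/h(H))$ on each edge [21].

### 2.3. Hardness of satisfiability

The lower bounds use a nonuniform form of the exponential time hypothesis of [22].

**Hypothesis 1.** There is $c>0$ such that, for every sufficiently large $n$, no Boolean circuit of size $2^{cn}$ decides the satisfiability of all 3-CNF formulas with at most $n$ clauses.

This form is used because an arbitrary class may contain its hard networks only at sparse sizes, with no efficient way to construct them. Nonuniform hypotheses play a similar role in [23]. The following result is also needed.

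- **(R4)** There are constants $\zeta>0$ and $B\ge3$ and a polynomial-time map from 3-CNF formulas with at most $n$ clauses to 3-CNF formulas with $m\le n(\log n)^{O(1)}$ clauses, in which each variable occurs in at most $B$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least $\zeta m$ output clauses [24, 25].

## 3. Main results

The algorithm discards the equilibrium conditions of a few players, so that the remaining problem has small treewidth. The first two lemmas bound the resulting error. For $x\in X=\prod_iX_i$, define the residual $r=(r_i)_{i\in[N]}$ by
$$
r_i(x,\theta)=x_i-\Pi_{X_i}\big(x_i-G_i(x,\theta)/l\big).
$$

**Lemma 1.** Under Assumptions 1–3, for all $x\in X$ and $\theta\in\Theta$,
$$
\|x-x(\theta)\|_1\le C\sqrt{\kappa N\,\|r(x,\theta)\|_1}.
$$

*Proof.* See Appendix A.

**Lemma 2.** Let Assumptions 1–3 hold and let the game be local. Let $x\in X$, $\theta\in\Theta$ and $S\subseteq[N]$, and suppose that $\|r_i(x,\theta)\|\le\eta$ for all $i\notin S^1$. Then, for every integer $R\ge1$,
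$$
\|x-x(\theta)\|_1\le C|S^R|+C\kappa N\big(\eta+e^{-R/(4\Delta\varrho)}\big).
$$

*Proof.* See Appendix B.

**Remark 2.** The classical bound $\|x-x(\theta)\|\le C\kappa\|r\|$ [16] would allow only a fraction $\epsilon^2/\kappa^2$ of the conditions to be discarded. Lemma 1 allows a fraction $\epsilon^2/\kappa$, and this gives the optimal exponent. Lemma 2 applies the weighting argument of Combes and Thomas [26]. Related decay estimates are known for banded matrices [27] and, under local regularity conditions, for nonlinear programs [28]. The estimate here is global and allows active constraints to change.

Given $S\subseteq[N]$, put $I=[N]\setminus S^1$. Let $\hat\Sigma$ be a grid that is an $\eta$-net of $[0,1]^q$, and let $\hat X_i=\Pi_{X_i}(\hat\Sigma)$, which is an $\eta$-net of $X_i$. Set $C_0=\Delta+q+6$. For a guess $s\in\hat\Sigma$ of the population average and for $\theta_0\in\hat\Theta_0$, consider

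$$
\begin{aligned}
\min_{x_i\in\hat X_i,\ \theta_i\in\hat\Theta_i,\ i\in[N]}\quad&\sum_{i\in I}\big[\phi_i(x_{\mathcal N_i},s,\theta_0,\theta_i)\big]_\eta\\
\text{s.t.}\quad&\big\|x_i-\Pi_{X_i}\big(x_i-\Gamma_i(x_{\mathcal N_i},s,\theta_0,\theta_i)/l\big)\big\|\le C_0\eta,\quad i\in I,\\
&\Big\|\frac1N\sum_{j}[x_j]_\eta-s\Big\|\le C_0\eta,\qquad\sum_{i=0}^N\pi_i(\theta_i)\le\bar\pi .
\end{aligned}\tag{3}
$$

> **Algorithm 1: Separator method for global social optimization**
>
> **Input:** a set $S$, a tree decomposition of $\mathcal G-S$ of width $w$, and $\eta\in(0,\frac12]$.
>
> 1. For each $(s,\theta_0)\in\hat\Sigma\times\hat\Theta_0$, solve (3) by dynamic programming.
> 2. Among the feasible problems, take a solution $(\hat x,\hat\theta)$ of least value.
> 3. Announce $\hat\theta$ to the players.

**Lemma 3.** Under Assumptions 1–3, Algorithm 1 runs in time $\eta^{-O(w+1)}N^{O(1)}$. Its output satisfies $\hat\theta\in\Theta$, $\|r_i(\hat x,\hat\theta)\|\le C\eta$ for $i\notin S^1$, and

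$$
F(\hat\theta)-F^*\le C\big(|S|+\eta N+\|\hat x-x(\hat\theta)\|_1\big). \tag{4}
$$

*Proof.* See Appendix C.

**Theorem 1.** Let Assumptions 1–3 hold, and put $\delta=\epsilon^2/(C\kappa)$ with $C$ sufficiently large.

- i) If $|S|\le\delta N$ and $\eta=\delta$, Algorithm 1 returns an $\epsilon$-optimal intervention in time $(2\kappa/\epsilon)^{O(w+1)}N^{O(1)}$.
- ii) If $\mathcal G\in\mathcal H$ and $\beta<1$, then for every $p'>p$ an $\epsilon$-optimal intervention can be computed deterministically in time
$$\exp\big(O((\kappa/\epsilon^2)^{p'})\big)N^{O(1)}.$$

*Proof.* See Appendix D.

**Theorem 2.** Let Assumptions 1–3 hold and let the game be local. Suppose that $\mathcal G$ is planar, in which case put $D=2$, or that it is given as a subgraph of $\mathbb Z^D$ with $D\ge2$ fixed. Then an $\epsilon$-optimal intervention can be computed deterministically in time
$$
\exp\Big(O\big((\varrho/\epsilon)^{D-1}\log^D(2\kappa/\epsilon)\big)\Big)N^{O(1)}.
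$$

*Proof.* See Appendix D.

The lower bound starts by placing a formula inside a network of the given class.

**Lemma 4.** Let $0<b_1<b<\beta$. There are graphs $H\in\mathcal H$ with arbitrarily large numbers of nodes $\nu$ that have the following property. Put $K=\lceil\nu^{1-b}\log\nu\rceil$, and let $k\in\{2,\dots,K\}$. Take any 3-CNF formula with $m\le\nu^{b_1}$ clauses in which each variable occurs in at most $B$ clauses. With probability at least $1/2$, a randomized polynomial-time procedure finds connected node sets $T_v$ for the variables and $Q_c$ for the clauses such that:

- i) $|Q_c|\ge k$, and $Q_c\subseteq T_v$ whenever $v$ occurs in $c$;
- ii) each node lies in at most $B\lceil4/(b-b_1)\rceil$ of the sets $T_v$;
- iii) $\sum_v|T_v|\le C_1mK$, where $C_1$ depends only on $\Delta$.

*Proof.* See Appendix E.

The players in $T_v$ will imitate each other, so that their equilibrium strategies change little over $k$ consecutive steps, whatever the regulator does. An inconsistent truth value then costs order $k$. This rigidity needs a condition number of order $k$ when imitation is one-sided, and of order $k^2$ when it is mutual.

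**Theorem 3.** Suppose that Hypothesis 1 holds. Let $\mathcal H$ have $\beta>0$, and let $0<p'<p$. There are constants $q$, $\epsilon_0$ and $\kappa_0$ for which the following holds, both for general games and for potential games.

No deterministic or bounded-error randomized algorithm finds an $\epsilon$-optimal intervention for all games on $\mathcal H$ satisfying Assumptions 1–3 in time
$$
\exp\big(O((\varrho/\epsilon)^{p'})\big)N^{O(1)}.
$$
This remains true under either one of the restrictions $\epsilon=\epsilon_0$ or $\kappa\le\kappa_0$. The hard games are local, their sets are cubes, they have no budget or common instrument, and every $f_i$ is a rational convex quadratic in $(x,\theta)$. If $\beta=1$, the three constants do not depend on $p'$.

*Proof.* See Appendix F.

Theorems 1 and 3 together give the following classification.

**Corollary 1.** Suppose that Hypothesis 1 holds, and consider games satisfying Assumptions 1–3 on any subgraph-closed class $\mathcal H$ of bounded degree.

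- i) Call $p'>0$ admissible if, for every fixed $q$ and $\epsilon$, an $\epsilon$-optimal intervention can be computed in time $\exp(O(\kappa^{p'}))N^{O(1)}$. The infimum of the admissible exponents equals $\beta/(1-\beta)$.
- ii) A scheme with running time $\exp(\mathrm{poly}(\kappa/\epsilon))N^{O(1)}$ exists for every fixed $q$ if and only if $\beta<1$.

**Remark 3.** Planar graphs with $\Delta\ge4$ and subgraphs of $\mathbb Z^D$ have $p=D-1$, so Theorem 3 matches Theorem 2 in both $\kappa$ and $\epsilon$. For these classes, the grids $\{1,\dots,s\}^D$ can serve as $H$ in Lemma 4 for all large $s$, since they have $h(H)=\Omega(1/s)$. The reduction is then uniform, and the usual randomized exponential time hypothesis suffices.

**Remark 4.** Two exponents are not determined for arbitrary classes. The exponent of $1/\epsilon$ at fixed $\kappa$ is only shown to lie in $[p,2p]$. The exponent of $\kappa$ for potential games is only shown to lie in $[p/2,p]$.

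## 4. Application to electric vehicle charging

Consider a charging game of the type used in [1], extended by congestion between neighboring residents and by individual rebates:
$$
f_i=c_i(x_i-d_i)^2+\lambda(x_i-\sigma(x))^2+x_i\sum_{j\in\mathcal N_i\setminus\{i\}}W_{ij}x_j+(\theta_0-\theta_i)x_i .
$$
Here $x_i\in[0,1]$, $\lambda\ge0$, and the common price is $\theta_0\in[0,1]$. The rebates $\theta_i\in\{0,1\}$ may be given to at most $\bar\pi$ residents. All coefficients are bounded independently of $N$.

The Jacobian of the pseudo-gradient is
$$2\,\mathrm{diag}(c_i)+W+2\lambda(1-1/N)(I_N-\mathbf 1\mathbf 1^\top/N).$$
If $2\,\mathrm{diag}(c_i)+(W+W^\top)/2\succeq\mu I_N$, Assumptions 1–3 therefore hold after the costs are divided by a constant.

On a radial feeder of bounded degree, Theorem 1-i) with $S=\emptyset$ finds an $\epsilon$-optimal price and set of recipients in time polynomial in $N$, $\kappa$ and $1/\epsilon$. On a meshed planar grid of bounded degree, Theorem 1-ii) does so in time polynomial in $N$ for fixed $\kappa$ and $\epsilon$. These are worst-case guarantees, and no numerical performance is claimed.

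## 5. Conclusion

For strongly monotone games on bounded-degree networks with separator exponent $\beta<1$, the global social optimum can be approximated to any fixed error per player in time polynomial in $N$, for fixed $\kappa$. Under a nonuniform exponential time hypothesis, the best possible exponent of $\kappa$ in the logarithm of the running time is $\beta/(1-\beta)$. The gaps in Remark 4, networks of unbounded degree, and relative-error guarantees remain open.

## Appendix A. Proof of Lemma 1

The argument $\theta$ of $G$ is omitted. Put
$$\bar x=x-r\in X,\qquad d=\bar x-x(\theta),\qquad \xi=G(\bar x)-G(x)+lr.$$
The projection inequality for $\bar x_i$, tested at $x_i(\theta)$, gives $(G_i(x)-lr_i)^\top d_i\le0$. By (2), $G_i(x(\theta))^\top d_i\ge0$. Hence, for each player,

$$
\big(G_i(\bar x)-G_i(x(\theta))\big)^\top d_i\le\xi_i^\top d_i. \tag{5}
$$

Assumption 2 gives

$$
\|\xi_i\|\le l\Big(\|r_i\|+\sum_{j\in\mathcal N_i}\|r_j\|+\frac{\|r\|_1}{N}\Big), \tag{6}
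$$

where the last term is absent for local games. Sum (5) over $i$, and use strong monotonicity and $\|d_i\|\le\sqrt q$. This yields
$$\mu\|d\|^2\le\sqrt q\,\|\xi\|_1\le Cl\|r\|_1.$$
Therefore
$$\|x-x(\theta)\|_1\le\|r\|_1+\sqrt N\|d\|\le\|r\|_1+C\sqrt{\kappa N\|r\|_1}.$$
The first term is absorbed by the second, since $\|r\|_1\le\sqrt qN$ and $\kappa\ge1$. ∎

## Appendix B. Proof of Lemma 2

Keep the notation of Appendix A. There is a block matrix $J$ with $G(\bar x)-G(x(\theta))=Jd$ such that
$$J_{ij}=0\ \text{ for }j\notin\mathcal N_i,\qquad\|J_{ij}\|\le l,\qquad y^\top Jy\ge\mu\|y\|^2\ \text{ for all }y,$$
and $J$ is symmetric for a potential game. For smooth $G$, take the average Jacobian along the segment. For Lipschitz $G$, apply this to its mollifications, which preserve all these properties, and take a limit point.

Let $\alpha=1/(4\Delta\varrho)$, and define
$$h_i=\min\{\mathrm{dist}(i,S),R\},\qquad\omega_i=e^{\alpha(h_i-R)}\le1,\qquad y_i=\omega_id_i.$$
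Multiplying (5) by $\omega_i^2$ and summing gives

$$
\sum_{i,j}e^{\alpha(h_i-h_j)}y_i^\top J_{ij}y_j\le\sum_i\omega_i\|\xi_i\|\,\|y_i\|. \tag{7}
$$

Neighbors satisfy $|h_i-h_j|\le1$. For a general game, the left side of (7) is thus at least
$$\big(\mu-\Delta l(e^\alpha-1)\big)\|y\|^2\ge\tfrac\mu2\|y\|^2,$$
since $e^\alpha-1\le2\alpha$. For a potential game, symmetry allows the exponential in (7) to be replaced by $\cosh(\alpha(h_i-h_j))$. The same lower bound then follows from $\cosh\alpha-1\le\alpha^2$.

By (6), $\|\xi_i\|\le Cl$ for all $i$, and $\|\xi_i\|\le Cl\eta$ outside $S^2$. On $S^2$ one has $\omega_i\le e^{\alpha(2-R)}$. Hence (7) implies
$$\|y\|\le C\kappa\sqrt N\,(\eta+e^{-\alpha R}).$$
Outside $S^R$, $\|x_i-x_i(\theta)\|\le\eta+\|y_i\|$. Inside $S^R$, this distance is at most $\sqrt q$. Summing over the players proves the claim. ∎

## Appendix C. Proof of Lemma 3

Subtracting a constant from each cost does not change the problem, so assume $|\phi_i|\le C$.

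*Accuracy.* Let $\theta^*$ solve (1). Round each $x_i(\theta^*)$, each $\theta_i^*$ and $\sigma(x(\theta^*))$ to its net, without increasing any expenditure. Each argument moves by at most $\eta$. The residuals, which were zero, become at most $(\Delta+6)\eta$. The error in the average is at most $(\sqrt q+2)\eta$. The rounded point is therefore feasible for (3).

Since $|S^1|\le(\Delta+1)|S|$, the value of this point in (3) is at most $F^*+C(|S|+\eta N)$. The same bound holds for the value of the output.

The constraints of (3) give $\hat\theta\in\Theta$ and $\|\sigma(\hat x)-s\|\le C\eta$. Replacing $s$ by $\sigma(\hat x)$ gives $\|r_i(\hat x,\hat\theta)\|\le C\eta$ on $I$. Restoring the omitted costs gives
$$f(\hat x,\hat\theta)\le F^*+C(|S|+\eta N).$$
Finally, Assumption 2 implies $|f(x,\theta)-f(x',\theta)|\le(\Delta+2)\|x-x'\|_1$, which proves (4).

*Running time.* Enlarge each bag by the neighbors in $\mathcal G-S$ of its nodes. This is again a tree decomposition, because the subtrees of adjacent nodes intersect. Its bags have at most $(\Delta+1)(w+1)$ nodes, and each $\mathcal N_i$ with $i\in I$ lies in a bag. Attach a singleton bag for each node of $S$, and make the tree rooted and binary with $O(N)$ bags. Assign each $i\in I$ to one bag containing $\mathcal N_i$, and each other player to one bag containing that player.

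For each bag, form a table with two indices:

- the values $(x_i,\theta_i)$ on the bag;
- the partial sums of $[\phi_i]_\eta$ (for $i\in I$) and of $[x_i]_\eta$ over the players assigned to its subtree.

The entry is the least total expenditure on those players, subject to their residual constraints. The first index takes $\eta^{-O(w+1)}$ values, and the second takes at most $(CN/\eta)^{q+1}$ values. A table is obtained by enumerating compatible entries of its children's tables. At the root, the average and budget constraints are checked, and the least objective value is selected. Enumerating $(s,\theta_0)$ contributes another factor $\eta^{-O(1)}$. ∎

## Appendix D. Proofs of Theorems 1 and 2

*Theorem 1-i).* By Lemma 3, $\|r(\hat x,\hat\theta)\|_1\le C\delta N$. Lemma 1 and (4) give
$$F(\hat\theta)-F^*\le C(\delta+\sqrt{\kappa\delta})N.$$
This is at most $\epsilon N$ by the choice of $\delta$. The running time follows from Lemma 3.

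*Theorem 1-ii).* Choose $b\in(\beta,1)$ with $b/(1-b)<p'$. By (R1), every $\nu$-node subgraph of $\mathcal G$ has a tree decomposition with bags of size $O(\nu^b)$, computable in polynomial time.

Fix a threshold $M$. While a component has $\nu>M$ nodes, move into $S$ a bag whose removal leaves pieces with at most $\nu/2$ nodes. Charge $O(\nu^{b-1})$ to each node of that component. The components containing a given node at least halve in size at each step, so its total charge is $O(M^{b-1})$.

Thus a suitable $M=O(\delta^{-1/(1-b)})$ gives $|S|\le\delta N$. Applying (R1) to the remaining components gives $w=O(\delta^{-b/(1-b)})$. Part i) completes the proof, since the logarithmic factor is absorbed by $b/(1-b)<p'$.

*Theorem 2.* With a sufficiently large constant $C'$, set
$$\eta=\frac{\epsilon}{C'\kappa},\qquad R=\lceil4\Delta\varrho\log(1/\eta)\rceil,\qquad L=\lceil C'R/\epsilon\rceil.$$
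For a planar network, let $S_j$ consist of the nodes whose breadth-first layer in their component is congruent to $j$ modulo $L$. For a lattice, let $S_j$ consist of the nodes with some coordinate congruent to $j$ modulo $L$.

Each node lies in $S_j^R$ for at most $D(2R+1)$ residues $j$. Hence some $S=S_j$, found by enumeration, satisfies $|S^R|\le D(2R+1)N/L$. Lemmas 2 and 3 then give $F(\hat\theta)-F^*\le\epsilon N$.

In the planar case, (R2) gives $w=O(L)$. In the lattice case, each component of $\mathcal G-S$ lies in a box of side $L$, and pairs of consecutive slices form a decomposition with $w\le2L^{D-1}$. Lemma 3 gives the stated time. ∎

## Appendix E. Proof of Lemma 4

The proof follows the flow-based embedding idea of [15], with randomized rounding as in [29].

*Step 1: $\mathcal H$ contains arbitrarily large graphs with $h(H)\ge|H|^{b-1}$.* Suppose not. Then there is a constant $C'$ with $h(H)\le C'|H|^{b-1}$ for all $H\in\mathcal H$ having at least two nodes.

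Given a $\nu$-node graph of $\mathcal H$, repeatedly split off a set attaining $h$ in the remaining graph, until at most $\nu/2$ nodes remain. Every piece has at most $\nu/2$ nodes, and at most $C'\nu(\nu/2)^{b-1}\le2C'\nu^b$ edges are cut. Deleting one endpoint of each cut edge and recursing gives treewidth $O(\nu^b)$. This contradicts $b<\beta$.

*Step 2: random paths and clusters.* Fix a large graph $H$ from Step 1. Compute the flow of (R3) by linear programming and decompose it into paths. This gives a distribution on paths between each pair of nodes. For independent uniform endpoints, the path contains a given node with probability $O(\nu^{-b}\log\nu)=O(K/\nu)$.

Next, take the closed walk that traverses each edge of a spanning tree of $H$ twice. Viewed cyclically, it visits each node at most $\Delta$ times. Let $Q(a)$ be the set of nodes at the $\Delta k$ consecutive positions that start with the first visit to $a$. This set is connected, contains $a$, and has at least $k$ nodes. Each node lies in $Q(a)$ for at most $\Delta^2k$ choices of $a$.

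*Step 3: placement.* Choose independent uniform nodes $a_v$ and $a_c$ for all variables and clauses. For each occurrence $(v,c)$, sample a path from $a_v$ to $a_c$, and let $U_{vc}$ be its union with $Q_c:=Q(a_c)$. Put $T_v=\bigcup_cU_{vc}$. These sets are connected and satisfy i).

A given node lies in $U_{vc}$ with probability $O(K/\nu)$. By Markov's inequality, iii) holds with probability at least $3/4$.

The occurrences form a bipartite graph of degree at most $B$, so they split into $B$ matchings. Within one matching, the sets $U_{vc}$ are independent. For large $\nu$, the expected number of them containing a given node is
$$O(mK/\nu)\le\nu^{-(b-b_1)/2}.$$
With $j=\lceil4/(b-b_1)\rceil$, the probability that at least $j$ of them contain the node is at most $\nu^{-j(b-b_1)/2}\le\nu^{-2}$. A union bound shows that ii) fails with probability at most $B/\nu$. ∎

## Appendix F. Proof of Theorem 3

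Since $p'<\beta/(1-\beta)$, one can choose
$$(1-b)p'<b_2<b_1<b<\beta.$$
If $\beta=1$, take $b_1=1/2$ and $b\ge3/4$, so that the constants below do not depend on $p'$.

Take $H$, $\nu$ and $K$ from Lemma 4, and fix $k\in\{2,\dots,K\}$. Given a formula with at most $n=\lfloor\nu^{b_2}\rfloor$ clauses, apply (R4). For large $\nu$, the result has $m\le\nu^{b_1}$ clauses, each of which may be assumed to involve at most three variables, without repetition. Apply Lemma 4. The network of the game is the subgraph of $H$ induced by $\bigcup_vT_v$. It belongs to $\mathcal H$, has no isolated nodes, and has $N\le C_1mK$ players.

*Step 1: strategies and instruments.* For each variable $v$, take the closed walk that traverses each edge of a spanning tree of $T_v$ twice. It has $2(|T_v|-1)\ge k$ cyclically ordered positions, and consecutive positions lie at distinct adjacent nodes. For each position $t$, give the player there a strategy coordinate $u_t\in[0,1]$ and an instrument coordinate $\theta_t\in[0,1]$.

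Define two kinds of affine functions $g$ of $u$, called tests.

- For each position $t$, there is a position test $g=2u_t-1$.
- For each clause $c$ and node $i\in Q_c$, there is a clause test, equal to one minus the sum of the literals of $c$. A literal of $v$ is read as $u_t$ or $1-u_t$, where $t$ is a position of the walk of $v$ at node $i$.

Each test reads coordinates of a single player. Give one neighbor of that player a strategy coordinate $z_g\in[0,1]$. By Lemma 4-ii), each player has at most a constant number $q$ of coordinates.

Each $u_t$ occurs in at most $B+1$ tests. If $A$ is the linear part of the vector of tests, its absolute row sums are at most $3$ and its absolute column sums are at most $B+2$. Put $\gamma=1/(6(B+1))$, so that $\gamma\|A\|^2\le1$.

*Step 2: costs.* The quadratic terms are

$$
\tfrac12(u_t+1-3\theta_t)^2,\qquad\tfrac\Lambda2(u_t-u_{t-1})^2,\qquad\tfrac\gamma2(z_g-g(u))^2. \tag{8}
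$$

They are charged in one of two ways.

- *General game.* Take $\Lambda=16k$. Charge the first two terms to the owner of $u_t$, and the third to the owner of $z_g$.
- *Potential game.* Take $\Lambda=384k^2$. Charge each term to every player who owns one of its strategy coordinates. The sum of the terms (8) is then a potential.

Players with fewer than $q$ coordinates receive dummy coordinates $y$ with the quadratic cost $\frac12y^2$. In addition, distribute the linear function
$$
P(x)=\sum_{t}\big(u_t-z_{g_t}\big)+\sum_{\text{clause tests }g}z_g ,
$$
where $g_t$ is the position test of $t$. Charge each monomial of $P$ to a neighbor of the owner of its coordinate. These charges do not affect the pseudo-gradient. Every cost is local and is a convex quadratic in $(x,\theta)$.

The terms involving $\Lambda$ are monotone in both games, because $\sum_tu_t(u_t-u_{t-1})\ge0$ on a cycle. The other terms of (8) contribute the following quadratic forms to the Jacobian:
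$$
\|u\|^2+\gamma z^\top(z-Au)\quad\text{(general game)},\qquad\|u\|^2+\gamma\|z-Au\|^2\quad\text{(potential game)}.
$$
Since $\gamma\|A\|^2\le1$, both are at least $\frac12\|u\|^2+\frac\gamma4\|z\|^2$. Thus one may take $\mu=\gamma/4$ and $l=O(\Lambda)$. In both games, $\varrho=O(k)$.

*Step 3: equilibria vary slowly.* Fix any intervention. Every test takes values in $[-2,1]$, so $z_g=[g(u)]_+$ at equilibrium. Consequently,

$$
P(x(\theta))=\sum_t\min\{u_t,1-u_t\}+\sum_{\text{clause tests }g}[g(u)]_+ . \tag{9}
$$

In the general game, the pseudo-gradient component of $u_t$ is
$$u_t+1-3\theta_t+\Lambda(u_t-u_{t-1}).$$
If $u_t>u_{t-1}$, then $u_t>0$, and (2) makes this component nonpositive. If $u_t<u_{t-1}$, then $u_t<1$, and the component is nonnegative. Since $|u_t+1-3\theta_t|\le2$, it follows that

$$
|u_t-u_{t-1}|\le\frac1{8k}. \tag{10}
$$

In the potential game, the component is
$$u_t+1-3\theta_t+\chi_t+\Lambda(2u_t-u_{t-1}-u_{t+1}),$$
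where the tests contribute $|\chi_t|\le6(B+1)\gamma=1$. The same sign argument gives $|2u_t-u_{t-1}-u_{t+1}|\le3/\Lambda$. Extend $u$ periodically along the walk. Summing second differences over $j$ steps and using $0\le u\le1$ gives
$$|u_{t+1}-u_t|\le\frac1j+\frac{3j}{2\Lambda}.$$
The choice $j=16k$ yields (10) again.

*Step 4: the gap.* Suppose that the formula is satisfiable. Along the walk of each variable, set $\theta_t=u_t$ equal to its value in a satisfying assignment, and set $z_g=[g(u)]_+$. In both games, the component of $u_t$ is nonnegative when $u_t=0$ and nonpositive when $u_t=1$. By (2), this point is the equilibrium, and (9) gives $P=0$.

Now suppose that the formula is unsatisfiable, and fix any intervention. Call $v$ undecided if some position of its walk has $u_t\in[\frac14,\frac34]$. By (10), at least $k$ positions then have values in $[\frac18,\frac78]$. Each undecided variable therefore contributes at least $k/8$ to (9).

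For any other variable, (10) forces all its values to lie below $\frac14$ or all to lie above $\frac34$. This defines its truth value. Assign the undecided variables arbitrarily.

At least $\zeta m$ clauses are violated. A violated clause without undecided variables has $g\ge\frac14$ at every node of $Q_c$, so it contributes at least $k/4$. Each undecided variable occurs in at most $B$ clauses. Hence, for every intervention,
$$
P(x(\theta))\ge P_0:=\frac{\zeta mk}{8B}.
$$

*Step 5: normalization and conclusion.* Multiply the linear charges by a small rational constant $\lambda_0>0$. Multiply all quadratic terms by a rational $\tau=\nu^{-O(1)}$. Choose these factors so that each cost is $1$-Lipschitz on the cube and the quadratic charges total at most $\lambda_0P_0/2$ there. The equilibria and $\kappa$ are unchanged, and Assumptions 1–3 hold.

Now $F^*\le\lambda_0P_0/2$ for a satisfiable formula, and $F^*\ge\lambda_0P_0$ for an unsatisfiable one. Set
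$$
\epsilon=\frac{\lambda_0\zeta}{32BC_1}\cdot\frac kK,
$$
so that $\epsilon N\le\lambda_0P_0/4$. The cost of an $\epsilon$-optimal intervention therefore decides satisfiability. This cost can be evaluated to the required accuracy in time $\nu^{O(1)}$ by projected pseudo-gradient iteration, since $\kappa\le\nu^{O(1)}$.

For every $k$, one has $\varrho/\epsilon=O(K)$. The choice $k=K$ makes $\epsilon$ a constant $\epsilon_0$, and the choice $k=2$ makes $\kappa$ at most a constant $\kappa_0$. In either case, an algorithm with the running time in Theorem 3 would decide formulas with at most $n$ clauses in randomized time
$$
\exp\big(O(K^{p'})\big)\nu^{O(1)}=2^{o(n)},
$$
because $(1-b)p'<b_2$.

The conditions of Lemma 4 can be checked, so the error probability can be made exponentially small by polynomially many repetitions. Hardwire $H$ and one choice of random bits that is correct on all inputs. This gives circuits of size $2^{o(n)}$ for infinitely many $n$, contradicting Hypothesis 1. ∎
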